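# Optimality Conditions without Constraint Qualification for Two Classes of Phase-Constrained Convex Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient optimality conditions in normal form are obtained, with no assumption of Slater type, for two classes of convex control problems governed by a linear parabolic equation. In the first class the phase constraints are continuous and strictly convex outside a closed null set of times, the control operator is injective, and the system has a null controllability property. In the second class the heat equation is controlled on the whole domain by an $L^r$ control ($r$ large enough) subject only to a lower bound, and the state is confined to an arbitrary closed interval at each point. In both cases all admissible controls agree outside an open set that does not depend on the cost. On this set the adjoint equation holds with a locally finite measure, provided the running cost is differentiable in the state. The proof uses a qualification-free form of the multiplier rule of Azé and Bolintinéanu.

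## 1. Introduction

We study convex control problems for linear parabolic equations with phase constraints, in the abstract scheme of Azé and Bolintinéanu [2]. Their main result [2, Theorem 4.1] characterizes optimal pairs by a multiplier in the dual of a dense space of perturbations of the state equation. It requires a qualification condition, which is implied by Slater's condition and by that of Bergounioux and Tiba [3]. It separates the state and control inequalities under further assumptions. The qualification can fail, together with the conclusion of the theorem, as soon as two ball constraints force a contact at a single time (subsection 2.3).

We show that, for two classes of constraints, such a failure is confined to the region where feasibility already determines the control. We first remove the qualification from the abstract rule (Theorem 4.1), at the price of a multiplier defined on a subspace which may be small. The main step is to prove that this subspace contains every perturbation compactly supported in a certain open set $O$, while all admissible controls agree outside $O$. For running costs differentiable in the state, this gives a necessary and sufficient system in normal form (Theorem 4.3). It consists of an adjoint equation with a locally finite measure, a minimum principle and a transversality condition. The first class has strictly convex phase constraints and arbitrary convex endpoint constraints, for null controllable systems with an injective control operator. The control may act on a subdomain or on the boundary. The second class has arbitrary two-sided pointwise phase constraints, for the heat equation with a fully distributed control constrained only from below. For two-sided pointwise phase constraints combined with boundary control or with two-sided control bounds, we do not claim that the controls agree outside $O$.

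Qualification-free conditions in convex programming are known in sequential form [16], [15], or after restriction to a face [4], [14]. Theorem 4.1 is an elementary variant of the second idea. These general results do not provide an adjoint equation. For parabolic problems, Slater's condition is replaced in [5] by a compatibility assumption on the state bound. Endpoint constraints are usually treated under a finite codimensionality condition [10], which fails for the heat equation with a fixed final state [12]. Adjoint states defined only before the final time occur in the theory of time and norm optimal control [7], [18]. The use of a null control on the set where a control constraint is slack comes from the proofs of the bang-bang property in [6] and [13]. We take the observability inequalities it requires from [1] and [19]. For the second class we use a smooth form of the classical fact that the minimum of two supersolutions is a supersolution.

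## 2. The optimal control problem

### 2.1. The abstract framework

The framework is that of [2]. Let $V\subset H\subset V^*$ be Hilbert spaces with continuous dense embeddings. The operators $A(t)\in\mathcal L(V,V^*)$ are measurable and bounded in $t\in\,]0,T[$, and satisfy $\langle A(t)y,y\rangle+c_0\|y\|_H^2\ge c_1\|y\|_V^2$ with $c_1>0$. Put
$$W(0,T)=\{y\in L^2(0,T;V):y'\in L^2(0,T;V^*)\},\qquad \Lambda y=y'+A(\cdot)y.$$
The Cauchy problem for $\Lambda$ is well posed on every subinterval [11].

Let $E_1$ be a Banach space continuously and densely embedded in $H$. The state space $E$ is a Fréchet space continuously embedded in $C(]0,T];E_1)\cap W(0,T)$, and it contains all solutions $y\in W(0,T)$ of $\Lambda y=0$. With the quotient topology, $F=\Lambda E$ is a Fréchet space continuously embedded in $L^2(0,T;V^*)$. For $g\in F$ we write $z_g$ for the solution of $\Lambda z=g$, $z(0)=0$. Subtracting a solution of the homogeneous equation shows that $z_g\in E$.

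Let $U$ be a Banach space, $p\in[2,\infty]$ and $B(t)\in\mathcal L(U,V^*)$. We assume that $u\mapsto Bu$ is continuous from $L^2(0,T;U)$ to $L^2(0,T;V^*)$ and from $L^p(0,T;U)$ to $F$. On $X=E\times L^p(0,T;U)$ define $\mathcal T(y,u)=\Lambda y-Bu$. Given $f\in F$, the problem is
$$\inf\{J(x):\ x=(y,u)\in\mathcal M,\ \mathcal Tx=f\}.\tag{P}$$
Here $\mathcal M\subset X$ is closed and convex, and $J:X\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $\mathcal M$. A pair satisfying the constraints of (P) is called *admissible*, and so are its state and its control. We always assume that an admissible pair exists.

Put $K=\mathcal T(\mathcal M)-f$. The qualification used in [2] is the following.

**(QA)** Some Fréchet space $Z$, continuously and densely embedded in $F$, is contained in $\mathbb R_+K$.

Under (QA), it is proved in [2] that an admissible $\bar x$ is optimal if and only if some $\bar q\in Z^*$ satisfies
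$$J'(\bar x;x-\bar x)\ge\langle\bar q,\mathcal T(x-\bar x)\rangle\quad\text{for all }x\in\mathcal M\text{ with }\mathcal Tx-f\in Z.\tag{2.1}$$

### 2.2. The pointwise constraints

Except in Section 3 and Theorem 4.1, we take $E=C(]0,T];E_1)\cap W(0,T)$ and $\mathcal M=\mathcal Y_{ad}\times\mathcal U_{ad}$, with
$$\begin{aligned}\mathcal Y_{ad}&=\{y\in E:\ y(\xi)\in C(\xi)\text{ for all }\xi\in\Xi,\ (y(0),y(T))\in C_e\},\\ \mathcal U_{ad}&=\{u\in L^p(0,T;U):\ u(\xi)\in U_{ad}(\xi)\text{ for a.e. }\xi\in\Xi\}.\end{aligned}$$
The sets $C(\xi)$, $U_{ad}(\xi)$ and $C_e\subset H\times E_1$ are closed and convex. Throughout, $\Omega\subset\mathbb R^n$ is a bounded connected open set with smooth boundary $\Gamma$, and $Q=\,]0,T[\,\times\Omega$. We consider two settings.

**Setting (I).** Here $\Xi=\,]0,T[$, $C(t)\subset E_1$ and $U_{ad}(t)\subset U$. We write $|\cdot|$ for the norm of $E_1$. Two hypotheses will be used.

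**(NC)** Let $0<s<t<T$, and let $u_1,u_2\in\mathcal U_{ad}$ differ on a subset of $]s,t[$ of positive measure. Then for each $h\in H$ there exist $\varepsilon>0$ and $w\in L^p(0,T;U)$, vanishing outside $]s,t[$, such that $\frac12(u_1+u_2)+\varepsilon w\in\mathcal U_{ad}$ and the solution of $\Lambda z=Bw$, $z(s)=h$, satisfies $z(t)=0$.

**(SC)** The operator $B(t)$ is injective for a.e. $t$. There exist a closed null set $N\subset[0,T]$ and a continuous real function $\gamma$ on $(]0,T[\,\setminus N)\times E_1$ such that, for $t\notin N$,
$$C(t)=\{h:\gamma(t,h)\le0\},\qquad \gamma\Big(t,\frac{h_1+h_2}2\Big)<0\ \text{ for all distinct }h_1,h_2\in C(t).$$

Neither hypothesis involves $f$, $C_e$ or the position of the admissible states in $C(t)$. The condition on $C$ in (SC) holds, for instance, for $\|y(t)-c(t)\|_H\le R(t)$ with $c$ and $R\ge0$ continuous, and for finitely many such constraints. At the times in $N$ the closed convex set $C(t)$ is arbitrary. Hypothesis (NC) is checked for several systems in subsection 5.1.

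**Setting (II).** Here $\Xi=Q$, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, $A=-\Delta$ and $E_1=C_0(\Omega)$. We take $U=L^r(\Omega)$, $p=r$ and $Bu=u$, where $2\le r<\infty$ and $r>1+n/2$. The constraints are
$$y(0)=y_0,\qquad y(\xi)\in C(\xi)\ \text{ in }\,]0,T]\times\Omega,\qquad u\ge\alpha\ \text{ a.e. in }Q.$$
The $C(\xi)\subset\mathbb R$ are arbitrary closed intervals, possibly reduced to points, and $\alpha:Q\to[-\infty,+\infty[$ is measurable. Now $|\cdot|$ is the absolute value. The assumptions of subsection 2.1 hold because $g\mapsto z_g$ is continuous from $L^r(Q)$ to $W^{2,1}_r(Q)\subset C(\bar Q)$, see [9].

### 2.3. An example where the qualification fails

Let $|\Omega|=1$, let $A$ be the Neumann operator $-\Delta$, and take $U=E_1=H=L^2(\Omega)$, $Bu=u$, $p=2$, $T=2$, $f=0$. Let $e_0\equiv1$, and let $e_1$ be a normalized nonconstant eigenfunction of $A$. We minimize $J=-\int_0^1\langle u,e_1\rangle\,dt$ subject to
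$$y(0)=0,\qquad\|u(t)\|_H\le1,\qquad\|y(t)-2\min(t,1)e_0\|_H\le1.$$
The constraint at $t=1$ gives $\int_0^1\langle u,e_0\rangle\,dt\ge1$, which forces $u=e_0$ on $]0,1[$. Thus $\bar x=(te_0,e_0)$ is optimal and $J(\bar x)=0$.

We claim that (2.1) has no solution for any dense subspace $Z$ of $F$. Such a subspace contains some $g$ with
$$2\delta:=\langle z_g(1),e_0\rangle=\int_0^1\langle g,e_0\rangle\,dt>0.$$
Let $u_\varepsilon=(1-\delta\varepsilon)e_0+\sqrt{\delta\varepsilon}\,e_1$ on $]0,1[$ and $u_\varepsilon=e_0$ on $]1,2[$. Let $y_\varepsilon$ solve $\Lambda y_\varepsilon=u_\varepsilon+\varepsilon g$, $y_\varepsilon(0)=0$. With $\sigma(t)=\min(t,2-t)$ we have, uniformly in $t$,
$$\|y_\varepsilon(t)-2\min(t,1)e_0\|_H^2\le\sigma(t)^2+\varepsilon\big(3\delta-2\sigma(t)\langle z_g(t),e_0\rangle\big)+O(\varepsilon^{3/2}).$$
The coefficient of $\varepsilon$ is continuous and equals $-\delta$ at $t=1$, while $\sigma(t)<1$ for $t\ne1$. Hence $(y_\varepsilon,u_\varepsilon)\in\mathcal M$ for small $\varepsilon>0$. Then (2.1) would give $-\sqrt{\delta\varepsilon}\ge\varepsilon\langle\bar q,g\rangle$ for all these $\varepsilon$, which is impossible.

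This problem satisfies (SC) and, by Proposition 5.1(a) below, (NC).

## 3. Duality results

We shall need the following theorem of Ursescu [17].

**Theorem 3.1.** *Let $\mathcal G$ be a multifunction with closed convex graph between two Fréchet spaces. If its range is absorbing and $0\in\mathcal G(x_0)$, then $\mathcal G$ maps every neighbourhood of $x_0$ onto a neighbourhood of $0$.*

The marginal function of (P) is
$$\varphi(g)=\inf\{J(x):x\in\mathcal M,\ \mathcal Tx-f=g\}.$$
It is convex, and its domain $K$ contains $0$. The largest linear subspace of the convex cone $\mathbb R_+K$ is
$$Z_*=\mathbb R_+K\cap(-\mathbb R_+K).$$

**Theorem 3.2.** *If $\varphi(0)$ is finite, there is a linear form $\bar q$ on $Z_*$ such that*
$$\varphi(g)\ge\varphi(0)+\langle\bar q,g\rangle\quad\text{for all }g\in Z_*.$$
*This form is continuous on every Fréchet space $Z\subset Z_*$ that is continuously embedded in $F$.*

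**Proof.** Let $g\in Z_*$. The convex function $s\mapsto\varphi(sg)$ is finite at $0$ and less than $+\infty$ near $0$. It therefore never takes the value $-\infty$, and it has a finite right derivative at $0$. Thus $\varphi'(0;\cdot)$ is a finite sublinear function on $Z_*$, bounded above by $\varphi-\varphi(0)$. The Hahn–Banach theorem provides a linear minorant $\bar q$.

Let $Z$ be as stated. Consider the multifunction from $X\times\mathbb R$ to $Z$ with graph
$$\{(x,s,g):\ x\in\mathcal M,\ J(x)\le s,\ \mathcal Tx-f=g\}.$$
This graph is closed and convex, and the range $K\cap Z$ is absorbing in $Z$. Let $x_0$ be admissible. By Theorem 3.1 the image of $X\times\,]-\infty,J(x_0)+1[$ is a neighbourhood of $0$ in $Z$. On this neighbourhood $\bar q\le J(x_0)+1-\varphi(0)$, so $\bar q$ is continuous on $Z$. □

## 4. Optimality conditions

We begin with a general closed convex set $\mathcal M$.

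**Theorem 4.1.** *Let $\bar x=(\bar y,\bar u)$ be admissible.*

(i) *The pair $\bar x$ is optimal if and only if there is a linear form $\bar q$ on $Z_*$, with the continuity property of Theorem 3.2, such that*
$$J'(\bar x;x-\bar x)\ge\langle\bar q,\mathcal T(x-\bar x)\rangle\quad\text{for all }x\in\mathcal D_*:=\{x\in\mathcal M:\mathcal Tx-f\in Z_*\}.\tag{4.1}$$

(ii) *If $\mathcal M=\mathcal Y\times\mathcal U$, then $\mathcal D_*=\mathcal Y_*\times\mathcal U_*$, where*
$$\mathcal Y_*=\{y\in\mathcal Y:\Lambda(y-\bar y)\in Z_*\},\qquad\mathcal U_*=\{u\in\mathcal U:B(u-\bar u)\in Z_*\}.$$
*If in addition $J'(\bar x;(z,v))=J'(\bar x;(z,0))+J'(\bar x;(0,v))$ for all $(z,v)$, then (4.1) is equivalent to the two inequalities obtained by taking $u=\bar u$ and by taking $y=\bar y$.*

**Proof.** Let $\bar x$ be optimal. Theorem 3.2 gives $J(x)-J(\bar x)\ge\langle\bar q,\mathcal T(x-\bar x)\rangle$ on the convex set $\mathcal D_*$. Replace $x$ by $\bar x+s(x-\bar x)$, divide by $s$ and let $s\downarrow0$ to obtain (4.1). Conversely, an admissible $x$ lies in $\mathcal D_*$, and (4.1) gives $J(x)-J(\bar x)\ge J'(\bar x;x-\bar x)\ge0$.

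For (ii), let $(y,u)\in\mathcal M$ and put $g_1=\Lambda(y-\bar y)$, $g_2=-B(u-\bar u)$. Both belong to $K$, since $(y,\bar u)$ and $(\bar y,u)$ belong to $\mathcal M$. Their sum is $\mathcal T(y,u)-f$. If this sum lies in $Z_*$, then $-g_1=g_2-(g_1+g_2)\in\mathbb R_+K$, and so $g_1,g_2\in Z_*$. The reverse inclusion and the last assertion are immediate. □

Under (QA) we have $Z\subset Z_*$, and restricting $\bar q$ to $Z$ gives (2.1). One multiplier thus serves for all the spaces $Z$ allowed in [2]. For product constraints, (ii) gives the decoupling with no assumption on $Z$, $\bar q$ or $B$.

We now return to the settings of subsection 2.2 and define the open set $O\subset\Xi$.

*In setting (I)*, let $I$ be the set of times $t\in\,]0,T[$ for which there exist an admissible state $y$ and $\rho>0$ such that $y(s)+h\in C(s)$ whenever $|s-t|<\rho$ and $|h|\le\rho$. This set is open. Let $]a_k,b_k[$ be its components. Let $\tau_k$ be the least $\tau\in[a_k,b_k]$ such that any two admissible controls agree a.e. on $]\tau,b_k[$. We put
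$$O=\bigcup_k\,]a_k,\tau_k[.$$
In subsection 2.3, for example, $I=\,]0,1[\,\cup\,]1,2[$ and $O=\,]1,2[$.

*In setting (II)*, $O$ is the set of points of $Q$ at which two admissible states take different values. It is open because the states are continuous in $Q$.

For a compact set $\kappa\subset O$, let $F_\kappa$ be the closed subspace of $F$ formed by the elements supported in $\kappa$. Let $F_c(O)$ be the union of the $F_\kappa$, and let $E_c(O)$ be the space of elements of $E$ with compact support in $O$. The next lemma says that the problem is always qualified locally in $O$.

**Lemma 4.2.** *Assume setting (I) with (NC), or setting (II). Let $\kappa\subset O$ be compact.*

(a) *There exist an admissible pair $(\hat y,\hat u)$ and $\rho>0$ such that $\hat y(\xi)+h\in C(\xi)$ for $\xi\in\kappa$ and $|h|\le\rho$. In setting (II) one can also require $\hat u-\rho\ge\alpha$ a.e. on $\kappa$.*

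(b) *$F_\kappa\subset Z_*$.*

**Proof.** It is enough to prove (a) in a neighbourhood of each point of $O$. Indeed, if $m$ such neighbourhoods cover $\kappa$, the mean of the $m$ corresponding pairs satisfies (a) with the least of their margins divided by $m$. In (b) it is enough to prove $F_\kappa\subset\mathbb R_+K$, since $F_\kappa$ is a subspace.

*Setting (I).* Assertion (a) follows from $O\subset I$.

For (b), the set $\kappa$ meets finitely many components of $O$. Number them $1,\dots,m$ from left to right, and choose intervals $[r_k,s_k]\subset\,]a_k,\tau_k[$ whose union contains $\kappa$. Since $s_k<\tau_k$, there are two admissible pairs whose controls differ on a subset of $]s_k,b_k[$ of positive measure. These controls agree a.e. on $]\tau_k,b_k[$. They therefore differ on a subset of positive measure of $]s_k,t_k[$ for some $t_k<\tau_k$. Let $(y_k,u_k)$ be the mean of the two pairs. Take $(\hat y,\hat u)$ from (a) for the compact set $\kappa'=\bigcup_k[r_k,t_k]\subset O$.

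Let $g\in F_\kappa$. We choose controls $w_1,\dots,w_m$ in turn, with $w_k$ vanishing outside $]s_k,t_k[$, and solve
$$\Lambda z=g+B(w_1+\dots+w_m),\qquad z(0)=0.$$
The value $z(s_k)$ depends only on $g$ and $w_1,\dots,w_{k-1}$, and $g=0$ on $]s_k,t_k[$. By (NC) we can choose $w_k$ so that $z(t_k)=0$ and $u_k+\varepsilon w_k\in\mathcal U_{ad}$ for small $\varepsilon>0$.

The right member of the equation lies in $F$, so $z\in E$. By uniqueness for the Cauchy problem, $z$ vanishes outside $\kappa'$. In particular $z$ is bounded in $E_1$ and $z(0)=z(T)=0$. For small $\varepsilon>0$ it follows that
$$x_\varepsilon=\frac12(\hat y+2\varepsilon z,\hat u)+\frac1{2m}\sum_{k=1}^m(y_k,u_k+2m\varepsilon w_k)$$
is a convex combination of elements of $\mathcal M$. Since $\mathcal Tx_\varepsilon-f=\varepsilon g$, we get $g\in\mathbb R_+K$.

*Setting (II).* Let $\xi_0\in O$. There are admissible pairs $(y_1,u_1)$, $(y_2,u_2)$ and $\delta>0$ such that $z=y_2-y_1$ satisfies $z>3\delta$ near $\xi_0$. As $z(0)=0$, we have $z\in W^{2,1}_r(Q)\subset C(\bar Q)$. The Gagliardo–Nirenberg inequality
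$$\|\nabla z(t)\|_{L^{2r}}^2\le c\,\|z(t)\|_{L^\infty}\|z(t)\|_{W^{2,r}}$$
shows that $|\nabla z|^2\in L^r(Q)$.

Choose a smooth concave function $\Phi$ with $\Phi(s)=s$ for $s\le0$ and $\Phi$ equal to a constant $d$ for $s\ge\delta$. Then $0\le\Phi'\le1$ and $0<d<\delta$. Put
$$\zeta=\frac{\delta t}T+\Phi\Big(z-\frac{\delta t}T\Big).$$
Where $z\le\delta t/T$ we have $\zeta=z$, and elsewhere $0\le\zeta\le z$. So $\zeta$ vanishes for $t=0$ and on the lateral boundary, and $\hat y=y_1+\zeta$ lies between $y_1$ and $y_2$ at every point.

By the chain rule, $\zeta\in W^{2,1}_r(Q)$, and $\hat y$ is the state associated with
$$\hat u=u_1+\Lambda\zeta=(1-\Phi')\Big(u_1+\frac\delta T\Big)+\Phi'u_2-\Phi''|\nabla z|^2\ \ge\ \alpha,$$
where $\Phi'$ and $\Phi''$ are evaluated at $z-\delta t/T$. Hence $(\hat y,\hat u)$ is admissible. Near $\xi_0$ we have $\hat u=u_1+\delta/T$ and $d\le\zeta\le2\delta$, so that $[\hat y-d,\hat y+d]\subset[y_1,y_2]\subset C(\xi)$. This proves (a).

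Now let $g\in F_\kappa$, and take $\theta\in C_c^\infty(O)$ equal to $1$ near $\kappa$. The function $z_g$ is continuous in $Q$. It solves the homogeneous heat equation in $Q\setminus\kappa$, so it is smooth there. Consequently
$$w=\Lambda(\theta z_g)-g=(\partial_t\theta-\Delta\theta)z_g-2\nabla\theta\cdot\nabla z_g$$
is bounded and supported in $\operatorname{supp}\theta$. Take $(\hat y,\hat u)$ from (a) for $\operatorname{supp}\theta$. For small $\varepsilon>0$ the pair $x_\varepsilon=(\hat y+\varepsilon\theta z_g,\hat u+\varepsilon w)$ lies in $\mathcal M$, and $\mathcal Tx_\varepsilon-f=\varepsilon g$. □

By an *adjoint state on $O$* we mean a linear form on $F_c(O)$ which is continuous on each $F_\kappa$. By a *measure on $O$* we mean a linear form $\mu$ on $E_c(O)$ such that, for each compact $\kappa\subset O$, one has $|\mu(\zeta)|\le c_\kappa\sup|\zeta|$ whenever $\operatorname{supp}\zeta\subset\kappa$. Remark 4.4 describes these objects in the usual terms.

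We fix functions $\theta_i\in C_c^\infty(O)$, $0\le\theta_i\le1$, such that on each compact subset of $O$ one has $\theta_i=1$ for large $i$. As in [2, Section 5], we assume that the derivative of the cost has an integral form at the pair under consideration:
$$J'(\bar x;(z,v))=\int_\Xi\big(\langle\eta(\xi),z(\xi)\rangle+j(\xi,v(\xi))\big)\,d\xi+\ell(z(0),z(T))\quad\text{for all }(z,v)\in X.\tag{4.2}$$
Here $\eta\in L^2(0,T;V^*)$ in setting (I) and $\eta\in L^2(Q)$ in setting (II). The real functions $j(\xi,\cdot)$ and $\ell$ are positively homogeneous, and $j(\cdot,v(\cdot))$ is integrable. The cost may thus be nonsmooth in the control and in the endpoints.

**Theorem 4.3.** *Assume setting (I) with (NC), or setting (II).*

(i) *In setting (II), and in setting (I) if (SC) also holds, any two admissible controls agree a.e. in $\Xi\setminus O$.*

(ii) *Let $\bar x=(\bar y,\bar u)$ be an admissible pair satisfying (4.2). It is optimal if and only if there exist an adjoint state $\bar q$ and a measure $\mu$ on $O$ such that*
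$$\langle\bar q,\Lambda\zeta\rangle=\int_O\langle\eta,\zeta\rangle\,d\xi+\mu(\zeta)\quad\text{for all }\zeta\in E_c(O),\tag{4.3}$$
$$\mu(\zeta)\le0\quad\text{for all }\zeta\in E_c(O)\text{ with }\bar y+\zeta\in\mathcal Y_{ad},\tag{4.4}$$
$$\int_Oj(\xi,v)\,d\xi+\langle\bar q,Bv\rangle\ge0\quad\text{for all }v\in\mathcal U_{ad}-\bar u\text{ with compact support in }O,\tag{4.5}$$
*and such that every admissible pair $(\bar y+z,\bar u+v)$ satisfies*
$$\liminf_{i\to\infty}\,\langle\bar q,\mathcal T(\theta_iz,\theta_iv)\rangle+\ell(z(0),z(T))+\int_{\Xi\setminus O}\big(\langle\eta,z\rangle+j(\xi,v)\big)\,d\xi\ge0.\tag{4.6}$$
*If $\bar x$ is optimal, the multipliers can be chosen so that, in addition,*
$$\mu(\zeta)\le J(y,u)-J(\bar x)\tag{4.7}$$
*whenever $(y,u)$ is admissible, $\zeta\in E_c(O)$ and $y+\zeta\in\mathcal Y_{ad}$.*

**Proof.** (i) Let $(z,v)$ be the difference of two admissible pairs.

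In setting (I), $v=0$ a.e. on $I\setminus O$ by the definition of the $\tau_k$. Suppose that $t\in\,]0,T[\,\setminus N$ and $z(t)\ne0$. The mean $y$ of the two states then satisfies $\gamma(t,y(t))<0$, and the continuity of $\gamma$ and $y$ gives $t\in I$. Hence $z$ vanishes on $P=\,]0,T[\,\setminus(I\cup N)$. The function $z$ is absolutely continuous with values in $V^*$, so $z'=0$ a.e. on $P$. The state equation gives $Bv=0$ a.e. on $P$, and $v=0$ a.e. on $P$ by injectivity.

In setting (II), $z\in W^{2,1}_r(Q)$ vanishes on $Q\setminus O$. The gradient of a Sobolev function vanishes a.e. on its zero set. Apply this to $z$, and then to $\nabla z(t)$ for a.e. $t$. We obtain $v=\partial_tz-\Delta z=0$ a.e. on $Q\setminus O$.

(ii) For an admissible pair $(\bar y+z,\bar u+v)$ we write $\psi=\langle\eta,z\rangle+j(\cdot,v)\in L^1(\Xi)$. Both $\bar x+\theta_i(z,v)$ and $\bar x+(1-\theta_i)(z,v)$ belong to $\mathcal M$. Indeed, the pointwise constraints are convex, and the endpoint values are those of $\bar y$ and of $\bar y+z$ respectively.

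Suppose that $\bar x$ is optimal, and take $\bar q$ from Theorem 4.1. By Lemma 4.2(b) it is defined and continuous on each Fréchet space $F_\kappa$, so it induces an adjoint state on $O$. Define $\mu$ by (4.3). Taking $x=(\bar y+\zeta,\bar u)$ in (4.1) gives (4.4), and taking $x=(\bar y,\bar u+v)$ gives (4.5).

Next let $(y,u)$ and $\zeta$ be as in (4.7). Taking $x=(y+\zeta,u)$ in (4.1) gives
$$J'(\bar x;(y,u)-\bar x)+\int_O\langle\eta,\zeta\rangle\,d\xi\ge\langle\bar q,\Lambda\zeta\rangle,$$
and (4.7) follows by convexity of $J$. Applied to the pair of Lemma 4.2(a), it yields
$$|\mu(\zeta)|\le\rho^{-1}\big(J(\hat y,\hat u)-J(\bar x)\big)\sup|\zeta|\quad\text{if }\operatorname{supp}\zeta\subset\kappa.$$
Thus $\mu$ is a measure on $O$.

Finally, let $(\bar y+z,\bar u+v)$ be admissible. The pair $x=\bar x+(1-\theta_i)(z,v)$ satisfies $\mathcal Tx-f=-\mathcal T(\theta_iz,\theta_iv)\in F_c(O)$. By (4.1),
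$$\int_\Xi(1-\theta_i)\psi\,d\xi+\ell(z(0),z(T))+\langle\bar q,\mathcal T(\theta_iz,\theta_iv)\rangle\ge0.$$
Dominated convergence gives (4.6).

Conversely, assume (4.3)–(4.6), and let $(\bar y+z,\bar u+v)$ be admissible. Use (4.3) and (4.4) with $\zeta=\theta_iz$, and (4.5) with $\theta_iv$. Adding the results, we get
$$\int_O\theta_i\psi\,d\xi\ge\langle\bar q,\mathcal T(\theta_iz,\theta_iv)\rangle.$$
Let $i\to\infty$ and apply (4.6). This gives $J'(\bar x;(z,v))\ge0$, so $\bar x$ is optimal. □

**Remark 4.4.** If $E_1=H$ in setting (I), then $F=L^2(0,T;V^*)$. In that case $\bar q\in L^2_{loc}(O;V)$, and (4.3) gives $-\bar q'+A^*\bar q=\eta+\mu$ in the sense of distributions. In setting (II), $\bar q$ acts on compactly supported $L^r$ functions as an element of $L^{r'}_{loc}(O)$, where $r'=r/(r-1)$.

Assume now setting (II), or setting (I) with $V\cap E_1$ dense in $E_1$. Let $\zeta$ be continuous with compact support in $O$, with values in $\mathbb R$ or $E_1$ respectively. By mollification, or by piecewise linear approximation in time, $\zeta$ is a uniform limit of functions $\zeta_k\in E_c(O)$ supported in one compact set $\kappa$. Thus $\mu$ extends to a Radon measure on $O$, scalar or $E_1^*$-valued.

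Inequality (4.4) remains true for such $\zeta$ if $\bar y(\xi)+\zeta(\xi)\in C(\xi)$ for all $\xi$. To see this, take $\hat y$ from Lemma 4.2(a) and $i$ with $\theta_i=1$ on $\kappa$. For $0<s<1$ and large $k$, the function $(1-s)\zeta_k+s\theta_i(\hat y-\bar y)$ is allowed in (4.4). Let $k\to\infty$ and then $s\to0$.

**Remark 4.5.** In (4.6) one has $\mathcal T(\theta_iz,\theta_iv)=\theta_i'z$ in setting (I), and $\mathcal T(\theta_iz,\theta_iv)=(\partial_t\theta_i-\Delta\theta_i)z-2\nabla\theta_i\cdot\nabla z$ in setting (II). So (4.6) involves $\bar q$ only near the boundary of $O$, and it plays the part of a transversality condition. The term in $j$ disappears when (i) applies, and in setting (II) the whole integral disappears.

## 5. Applications

### 5.1. Systems with distributed or boundary control

We recall a standard duality argument. Let $U$ be a separable Hilbert space and let $G\subset\,]s,t[$ be measurable. Suppose that
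$$\|\phi(s)\|_H\le c\int_G\|B^*\phi\|_U\,d\tau\tag{5.1}$$
for all $\phi\in W(s,t)$ with $-\phi'+A^*\phi=0$. For $h\in H$, the form $B^*\phi|_G\mapsto-\langle h,\phi(s)\rangle$ extends continuously to $L^1(G;U)$, and is represented by some $w\in L^\infty(G;U)$. Integration by parts shows that $w$ steers $h$ at time $s$ to $0$ at time $t$.

**Proposition 5.1.** *Hypothesis (NC) holds in each of the following cases. In (a) and (c), $U_{ad}(t)=\{u:\|u\|_U\le m(t)\}$ with $m\ge0$ measurable.*

(a) *$U=H$, $Bu=u$, and $A(t)$ is arbitrary.*

(b) *$A=-\Delta$ with Dirichlet conditions, $U=L^2(\omega)$ with $\omega\subset\Omega$ open and nonempty, $B$ is extension by zero, and the control constraint is $\alpha\le u\le\beta$ with measurable bounds on $]0,T[\,\times\omega$.*

(c) *$E_1=H=L^2(\Omega)$, $V=H^1(\Omega)$, $U=L^2(\Gamma)$, and the operators describe the heat equation with the boundary control $\partial_\nu y+\sigma y=u$, for a constant $\sigma\ge0$.*

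**Proof.** Let $s,t,u_1,u_2,h$ be as in (NC). In cases (a) and (c), strict convexity of the norm gives $\delta>0$ and a set $G\subset\,]s,t[$ of positive measure on which $\|\frac12(u_1+u_2)\|_U\le m-\delta$. It then suffices to find a null control in $L^\infty(G;U)$.

(a) Following [6], let $\Lambda z_0=0$, $z_0(s)=h$, and put $w=-|G|^{-1}1_Gz_0$. The controlled solution is $z(\tau)=\big(1-|G\cap\,]s,\tau[|/|G|\big)z_0(\tau)$, which vanishes at $t$.

(b) There are $\delta>0$ and a set $D\subset\,]s,t[\,\times\omega$ of positive measure on which $|u_1-u_2|\ge2\delta$. By [1, Theorems 1 and 3], the inequality $\|\phi(s)\|_H\le c_D\int_D|\phi|$ holds for solutions of the backward Dirichlet heat equation, for any set $D$ of positive measure. The duality argument, carried out in $L^1(D)$, gives a null control $w\in L^\infty(D)$. For small $\varepsilon$, the function $\frac12(u_1+u_2)+\varepsilon w$ lies between $u_1$ and $u_2$.

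(c) We use [19, Theorem 1.1]. It yields (5.1) for every $G$ of positive measure, provided that the semigroup is analytic, the observation operator is admissible, and the $L^2$ observability inequality on intervals of length $\tau\le1$ holds with a constant $e^{c/\tau}$. Here $A$ is self-adjoint, and the trace operator $B^*\in\mathcal L(V,U)$ is admissible by the energy estimate. By duality it remains to steer $h$ to $0$ in time $\tau$ with a control of $L^2$ norm at most $e^{c/\tau}\|h\|_H$.

Free evolution during a time $\tau/2$ leads to a state of $H^1(\Omega)$ norm at most $c\tau^{-1/2}\|h\|_H$. Extend this state to an element of $H^1_0(\Omega')$, where $\Omega'$ is an open ball containing $\bar\Omega$. By [8], the Dirichlet heat equation in $\Omega'$ can be steered from it to $0$ in time $\tau/2$ by a control in $\Omega'\setminus\bar\Omega$ of $L^2$ norm at most $e^{c/\tau}\|h\|_H$. The solution $\tilde z$ obeys a bound of the same form in $L^2(\tau/2,\tau;H^2(\Omega'))$. The trace $\partial_\nu\tilde z+\sigma\tilde z$ on $\Gamma$ is the required control. □

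### 5.2. Two tracking problems with phase constraints

Let $y_d\in L^2(Q)$. Consider first the system of Proposition 5.1(b), with $E_1=H$ and $p=2$. We minimize
$$\frac12\int_Q(y-y_d)^2+\frac12\int_0^T\!\!\int_\omega u^2$$
subject to $\alpha\le u\le\beta$, $\|y(t)\|_H\le R(t)$ and $(y(0),y(T))\in C_e$, where $R\ge0$ is continuous.

**Theorem 5.2.** *For this problem, all admissible controls agree a.e. outside $O\times\omega$. If $(\bar y,\bar u)$ is optimal, there exist $\bar q\in L^2_{loc}(O;H^1_0(\Omega))$ and a nonnegative Radon measure $\lambda$ on $O$, carried by $S=\{t\in O:\|\bar y(t)\|_H=R(t)\}$, such that*
$$-\partial_t\bar q-\Delta\bar q=\bar y-y_d+\lambda\bar y\quad\text{in }O\times\Omega,$$
$$\bar u=\max(\alpha,\min(\beta,-\bar q))\quad\text{a.e. in }O\times\omega.$$

**Proof.** Theorem 4.3 applies, and (4.5) gives the formula for $\bar u$. It remains to identify $\mu$. Note that $R>0$ on $O\subset I$.

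Let $\zeta\in C_c(O;H)$ satisfy $\langle\zeta,\bar y\rangle\le0$ on $S$, and choose $i$ with $\theta_i=1$ on $\operatorname{supp}\zeta$. For each $\delta>0$, compactness shows that $\|\bar y+s(\zeta-\delta\theta_i\bar y)\|_H\le R$ for small $s>0$. Using Remark 4.4 and letting $\delta\to0$, we get $\mu(\zeta)\le0$.

It follows that $\lambda(\chi)=\mu(\chi R^{-2}\bar y)$, $\chi\in C_c(O)$, defines a nonnegative measure carried by $S$. For any $\zeta\in C_c(O;H)$, the function $\zeta-\langle\zeta,\bar y\rangle R^{-2}\bar y$ is orthogonal to $\bar y$ on $S$. Hence $\mu(\zeta)=\lambda(\langle\zeta,\bar y\rangle)$. □

Consider next setting (II) with the cost $\frac12\int_Q(y-y_d)^2+\frac1r\int_Q|u|^r$. Theorem 4.3 and Remark 4.4 give the following directly.

**Theorem 5.3.** *For this problem, all admissible pairs agree a.e. outside $O$. If $(\bar y,\bar u)$ is optimal, there exist $\bar q\in L^{r'}_{loc}(O)$ and a Radon measure $\mu$ on $O$ such that*
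$$-\partial_t\bar q-\Delta\bar q=\bar y-y_d+\mu\quad\text{in }\mathcal D'(O),$$
$$\int_O\zeta\,d\mu\le0\quad\text{for all }\zeta\in C_c(O)\text{ with }\bar y(\xi)+\zeta(\xi)\in C(\xi)\text{ in }O,$$
*and $|\bar u|^{r-2}\bar u+\bar q\ge0$ a.e. in $O$, with equality where $\bar u>\alpha$.*

### 5.3. The role of the hypotheses

For systems with unique continuation, adjoint states cannot exist for all costs unless the system is null controllable. To state this, take setting (I) with $E_1=H$, $U$ a separable Hilbert space, $p=\infty$ and $f=0$. Let $0<s<T$, let $G\subset\,]s,T[$ be measurable, and impose
$$y(0)=y(T)=0,\qquad\|u(t)\|_U\le1_G(t).$$
Let $\mathcal N$ be the Fréchet space of solutions $\phi\in L^2_{loc}(]0,T[;V)$ of $-\phi'+A^*\phi=0$.

**Proposition 5.4.** *Assume that $\phi\mapsto B^*\phi|_G$ is injective on $\mathcal N$. Assume also that (4.3)–(4.5) can be satisfied at $(0,0)$, with $]0,T[$ in place of $O$, for every cost $\int_G\langle b,u\rangle\,dt$, $b\in L^1(G;U)$, for which $(0,0)$ is optimal. Then every $h\in H$ can be steered from time $s$ to $0$ at time $T$ by a control in $L^\infty(G;U)$.*

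**Proof.** Let $Y$ be the closure in $L^1(G;U)$ of $\{B^*\phi|_G:\phi\in\mathcal N\cap W(0,T)\}$. For $b\in Y$, integration by parts and density show that the cost vanishes on all admissible pairs, so $(0,0)$ is optimal. Since $C(t)=H$, (4.4) gives $\mu=0$. Then (4.3) gives $\bar q\in\mathcal N$, and (4.5) gives $B^*\bar q=-b$ on $G$.

By injectivity, $b\mapsto-\bar q$ is a well-defined linear map from $Y$ to $\mathcal N$. Its graph is closed, so it is continuous. The map $\phi\mapsto\phi(s)\in H$ is continuous on $\mathcal N$, because $\phi'=A^*\phi$. Thus (5.1) holds with $t=T$, and the conclusion follows. □

**Remark 5.5.** Strict convexity cannot simply be omitted in setting (I). Take $V=H=E_1=\mathbb R^3$ and
$$y_1'=y_2,\quad y_2'=u_1,\quad y_3'=u_2,\qquad y(0)=0,\quad y_1\equiv0,\quad u_1^2+u_2^2\le1.$$
Here $B^*\phi$ is a polynomial in $t$ that vanishes identically only if $\phi=0$. So (5.1) holds for every $G$ of positive measure, and (NC) follows as above. Admissibility forces $u_1=0$ and leaves $u_2$ free, so admissible controls differ on every interval.

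Let the cost be $\int_0^Tb\,u_1\,dt$, with $b$ continuous on $[0,T]$ and nowhere differentiable. The zero pair is optimal. On any open interval, (4.3)–(4.5) would give $\bar q_2=-b$ and $-\bar q_2'=\bar q_1\in L^2_{loc}$, which is impossible.
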